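# On the Noise Drift of Local SGD Under Frobenius-Norm Smoothness and Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zindari, Luo and Stich analyze Local SGD under third-order smoothness and Hessian similarity, and they state both assumptions in the Frobenius norm. Their proof needs only the spectral norm, which later work adopts. We ask what the stronger norm is worth, and show that it changes which feature of the gradient noise makes Local SGD drift. For additive noise with covariance $\Sigma$ and bounded kurtosis, the variance $\sigma^2=\operatorname{tr}\Sigma$ can be replaced in every drift term by $\|\Sigma\|_F+\sigma^2/\sqrt K$, where $K$ is the number of local steps. A similar bound holds for Lipschitz sampling noise. For noise of high effective rank, the two noise-drift terms of the strongly convex rate improve from $K^{-1}$ and $K^{-2}$ to $K^{-3/2}$ and $K^{-3}$. Lower bounds show that both summands are necessary, and that no such improvement is possible under the spectral norm.

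## 1. Introduction

In Local SGD [9, 13], each of $M$ clients takes $K$ stochastic gradient steps, the models are averaged, and this is repeated for $R$ rounds. Averaging divides the variance by $M$. It does not remove the bias that noise creates when it passes through a nonlinear gradient. This *noise drift* limits how rarely the clients can communicate, even when their data are identically distributed. Worst-case rates charge it to the total variance, so they treat noise along one direction and noise spread over a million directions alike. We show that the assumptions of [17] tell these cases apart, and we determine by how much.

**Related Work.** Woodworth et al. [14] analyze Local SGD under uniformly bounded gradient dissimilarity. Glasgow et al. [5] identify the bias of the SGD iterates as the source of the noise drift and bound it sharply for smooth objectives. Yuan and Ma [15] show that a Lipschitz Hessian reduces it, assuming homogeneous data and a bounded fourth moment. Zindari et al. [17] add Hessian similarity and heterogeneous data. They ask only the global objective to be strongly convex and third-order smooth, and they measure Hessians in the Frobenius norm.

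Patel et al. [10] sharpen these rates and state them in the spectral norm. Theirs are the best rates we know in terms of these parameters, and we use them as our baseline. Later work treats non-convex objectives [7] and gradient dissimilarity at the optimum only [11, 12]. These rates describe the noise through moments of its norm.

The full covariance does appear in expansions for small step sizes, where it is contracted with the third derivative. See Dieuleveut et al. [2] for SGD, and Gu et al. [6] and Mangold et al. [8] for Local SGD. These expansions are the closest precedent for our covariance term. We need a non-asymptotic bound that is uniform in the dimension and uses only a Lipschitz Hessian. For such a bound the covariance alone turns out to be insufficient.

**Our contribution.** We prove the strongly convex and convex rates of [10] with $\sigma^2$ replaced in all drift terms by an effective variance that can be as small as $\sigma^2/\sqrt K$. The clients may be non-convex, and the noise need not be Gaussian, symmetric or continuous. For additive noise, we show that this effective variance is the correct one up to a constant factor. Under the spectral norm, the full variance is unavoidable however small the covariance is. The two versions of the assumptions therefore give different rates for Local SGD.

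## 2. Setting

We minimize $f=\frac1M\sum_{m=1}^M f_m$ over $\mathbb R^d$. Client $m$ has access to stochastic gradients $\nabla f_m(\mathbf x)+\mathbf n_m(\mathbf x,\xi)$, where $\xi\sim\mathcal D_m$. Samples are independent across clients and steps. All clients start at $\mathbf x_0$ and update

$$\mathbf x^m_{t+1}=\mathbf x^m_t-\eta\big(\nabla f_m(\mathbf x^m_t)+\mathbf n_m(\mathbf x^m_t,\xi^m_t)\big).\tag{1}$$

After every $K$ steps, the models are replaced by their average. We put $T=KR$ and $\bar{\mathbf x}_t=\frac1M\sum_m\mathbf x_t^m$. The letter $c$ denotes positive absolute constants, and $\lesssim$ hides them. The assumptions below hold for all $m$, $\mathbf x$ and $\mathbf y$.

**Assumption 1 (Smoothness and Convexity)** *Each $f_m$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(\mathbf x)\preceq LI$ with $\mu\ge0$. The function $f$ has a minimizer $\mathbf x^\star$ with $\|\mathbf x_0-\mathbf x^\star\|\le B$.*

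**Assumption 2 (Lipschitz Hessian)** $\|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf y)\|_F\le H\|\mathbf x-\mathbf y\|$.

**Assumption 3 (Gradient and Hessian Similarity)**
$$\|\nabla f_m(\mathbf x)-\nabla f(\mathbf x)\|\le\bar\zeta,\qquad\|\nabla^2f_m(\mathbf x)-\nabla^2f(\mathbf x)\|_F\le\delta_h.$$

**Assumption 4 (Bounded Noise Variance)** *$\mathbb E\,\mathbf n_m(\mathbf x,\xi)=0$ and $\mathbb E\|\mathbf n_m(\mathbf x,\xi)\|^2\le\sigma^2$, where $\sigma>0$.*

For $\mu>0$ this is the setting of [17]. We introduce three more parameters to describe the noise.

**Assumption 5 (Shape of the Noise)** *The covariance $\Sigma_m(\mathbf x)$ of $\mathbf n_m(\mathbf x,\xi)$ satisfies $\|\Sigma_m(\mathbf x)\|_F\le\nu$, and*
$$\mathbb E\|\mathbf n_m(\mathbf x,\xi)\|^4\le\sigma_4^4,\qquad\mathbb E\|\mathbf n_m(\mathbf x,\xi)-\mathbf n_m(\mathbf y,\xi)\|^2\le\ell^2\|\mathbf x-\mathbf y\|^2 .$$

We allow $\nu=\sigma^2$ and $\sigma_4=\ell=\infty$, so Assumption 5 excludes no problem. Additive noise has $\ell=0$. We call $\rho=\sigma^4/\nu^2$ the *effective rank*. Isotropic noise has $\rho=d$.

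Frobenius constants can exceed spectral ones by a factor $\sqrt d$, but they need not grow with $d$. For a quadratic plus a coordinate-wise regularizer, the two versions of $H$ coincide. Logistic regression with features $\|\mathbf a\|\le1$ has $H\le1/10$, $\sigma_4\le2$, $\ell\le1/4$ and $\nu\le\max_m\|\mathbb E_{\mathcal D_m}\mathbf a\mathbf a^\top\|_F$.

## 3. Convergence Rates

We give a strongly convex rate, a convex rate and a lower bound. The drift comes from the difference $\mathbb E\nabla f(\mathbf x+Z)-\nabla f(\mathbf x)$, where $Z$ is the centered displacement that a client accumulates during a round. Taylor's theorem bounds its norm by $\frac H2\mathbb E\|Z\|^2$, which is of order $H\eta^2K\sigma^2$. Two extreme cases suggest how far this can be improved.

**Gaussian noise:** If $Z$ is Gaussian, the bound improves to $\frac H2\|\operatorname{Cov}Z\|_F$ by Lemmas 6 and 7. This suggests replacing $\sigma^2$ by $\nu$.

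**Sparse noise:** Suppose each step adds $\pm\eta\sigma$ to one random coordinate out of very many. Then $\nu$ is negligible, but typically $\|Z\|_4^2=\eta^2\sqrt K\sigma^2$. The objective can respond to this quantity, because the Hessian of $\|\cdot\|_4^2$ has bounded Frobenius norm in every dimension. This suggests a second term $\sigma^2/\sqrt K$.

For additive noise, these are the only two effects. Define the *effective variance* and the *drift* by

$$\sigma_{\rm e}^2:=\min\Big\{\sigma^2,\ \nu+\frac{\sigma_4^2}{\sqrt K}+\eta\ell\sqrt K\,\sigma^2\Big\},\tag{2}$$

$$\beta:=\delta_hD+HD^2,\qquad\text{where}\quad D:=\eta\sqrt K\,\sigma_{\rm e}+\eta K\bar\zeta.\tag{3}$$

**Theorem 1** *Let Assumptions 1–5 hold with $\mu>0$. For every $0<\eta\le1/L$,*

$$\mathbb E\|\bar{\mathbf x}_T-\mathbf x^\star\|^2\le e^{-\mu\eta T}B^2+c\,(1+\mu\eta K)^2\Big(\frac{\eta\sigma^2}{\mu M}+\frac{\beta^2}{\mu^2}\Big).\tag{4}$$

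*In particular, for any $\Lambda\ge1$, the step size $\eta=\min\{\frac1L,\frac\Lambda{\mu T}\}$ gives*

$$\mathbb E\|\bar{\mathbf x}_T-\mathbf x^\star\|^2\le\big(e^{-\mu T/L}+e^{-\Lambda}\big)B^2+c\Lambda^6\Big(\frac{\sigma^2}{\mu^2MKR}+\psi(\delta_h)+\varphi(H)\Big),\tag{5}$$

$$\psi(\delta_h):=\frac{\delta_h^2\sigma_{\rm e}^2}{\mu^4KR^2}+\frac{\delta_h^2\bar\zeta^2}{\mu^4R^2},\qquad\varphi(H):=\frac{H^2\sigma_{\rm e}^4}{\mu^6K^2R^4}+\frac{H^2\bar\zeta^4}{\mu^6R^4},$$

*and for this step size*

$$\sigma_{\rm e}^2\le\nu+\frac1{\sqrt K}\Big(\sigma_4^2+\frac{\Lambda\ell\sigma^2}{\mu R}\Big).\tag{6}$$

The parameter $\Lambda$ is the usual logarithm of the target accuracy. The strongly convex rate of [10] has the same four drift terms, with $\sigma$ in place of $\sigma_{\rm e}$. Suppose that $\sigma_4\lesssim\sigma$ and $R\gtrsim\Lambda\ell/\mu$. Then
$$\sigma_{\rm e}^2\lesssim\frac{\sigma^2}{\sqrt{\min\{\rho,K\}}}.$$
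For $\rho\ge K$, the noise terms in $\psi$ and $\varphi$ therefore decay as $K^{-3/2}$ and $K^{-3}$, in place of $K^{-1}$ and $K^{-2}$.

The theorem also applies under the assumptions of [17] alone, with $\sigma_{\rm e}=\sigma$. It then needs no fourth moment, and it avoids the factor $M$ that multiplies $H^2$ in [17].

**Corollary 2 (One-Shot Averaging)** *In the setting of (5), let $R=1$, $f_m=f$ for all $m$, and $\sigma_4\lesssim\sigma$. Then*

$$\mathbb E\|\bar{\mathbf x}_K-\mathbf x^\star\|^2\le\big(e^{-\mu K/L}+e^{-\Lambda}\big)B^2+c\Lambda^8\left(\frac{\sigma^2}{\mu^2MK}+\frac{H^2\sigma^4}{\mu^6K^2}\Big(\frac1\rho+\frac{(1+\ell/\mu)^2}K\Big)\right).$$

With the other parameters fixed and logarithms ignored, one round gives a linear speedup for $M\lesssim K\min\{\rho,K\}$. When $\rho\ge K$, a total of $N=MK$ samples can thus be split among $N^{2/3}$ clients. The classical threshold for plain averaging is $N^{1/2}$. Zhang et al. [16] pass that threshold by adding a bias correction, under more smoothness.

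We next bound function values, without strong convexity. After $R$ rounds, the server forms $\frac1R\sum_{r=1}^R\bar{\mathbf x}_{rK}$. From this point it runs $\lceil\log_4K\rceil$ more rounds with step sizes $\eta/2,\eta/4,\dots$, and returns the result $\hat{\mathbf x}$. This final phase uses the localization idea of Feldman et al. [3].

**Theorem 3** *Let Assumptions 1–5 hold with $\mu\ge0$. For every $0<\eta\le1/L$,*

$$\mathbb Ef(\hat{\mathbf x})-f(\mathbf x^\star)\lesssim\frac{B^2}{\eta T}+\frac{\eta\sigma^2}M+\eta T\beta^2.\tag{7}$$

*If $\ell=0$, a suitable $\eta$ bounds the right side by a constant times*

$$\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(\delta_h\sigma_{\rm e}B^3)^{1/2}}{K^{1/4}R^{1/2}}+\frac{(\delta_h\bar\zeta B^3)^{1/2}}{R^{1/2}}+\frac{(H\sigma_{\rm e}^2B^5)^{1/3}}{K^{1/3}R^{2/3}}+\frac{(H\bar\zeta^2B^5)^{1/3}}{R^{2/3}}.\tag{8}$$

This is the convex rate of [10] with $\sigma_{\rm e}$ in the drift terms. Consider identical objectives and $\sigma_4\lesssim\sigma$. The drift in (8) is dominated by the statistical term once

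$$R\gtrsim\Big(1+\frac K\rho\Big)\frac{M^3H^2B^4}{\sigma^2}.$$

The Local SGD rates of [10, 15] require $R\gtrsim KM^3H^2B^4/\sigma^2$. For $\rho\ge K$, our number of rounds depends on $K$ only through the logarithmic final phase.

Theorem 3 also converts (5) into a bound on function values. If $T\ge L/\mu$, then $1\le\mu\eta T\le\Lambda$. Running the procedure of Theorem 3 from $\bar{\mathbf x}_T$ then gives an expected suboptimality of at most $c\mu$ times the right side of (5).

Our last result shows that $\sigma_{\rm e}$ cannot be reduced for additive noise, and that the gain depends on the Frobenius norm.

**Theorem 4** *Fix parameters with $L\ge6\mu>0$, $0<\nu\le\sigma^2\le\sigma_4^2$, $\ell=0$, $K\ge2$ and $M$ even. Put $a=\sigma_{\rm e}/(\mu R\sqrt K)$ and suppose $\bar\zeta\ge\min\{\delta_h,\mu\}\,a$.*

*(i) For every $0<\eta\le1/L$, there is a problem in some dimension that satisfies Assumptions 1–5 and has*

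$$\mathbb E\|\bar{\mathbf x}_T-\mathbf x^\star\|^2\ge c\min\Big\{B^2,\ a^2,\ \frac{\delta_h^2\sigma_{\rm e}^2}{\mu^4KR^2}+\frac{H^2\sigma_{\rm e}^4}{\mu^6K^2R^4}\Big\}.\tag{9}$$

*(ii) If Assumptions 2 and 3 are stated in the spectral norm, then (i) holds with $\sigma_{\rm e}$ replaced by $\sigma$ throughout, including in $a$. This is true for every $\nu>0$.*

The entry $a^2$ affects (9) by at most a factor of two when $\delta_h\le\mu$ and $Ha\le\mu$. The condition $Ha\le\mu$ holds once $R\sqrt K\ge H\sigma_{\rm e}/\mu^2$. In this regime, and below the trivial level $B^2$, both noise-drift terms of (5) are optimal up to logarithms for the last iterate with a constant step size.

## 4. Conclusion

Under Frobenius-norm assumptions, the drift caused by additive noise is governed by $\min\{\sigma^2,\nu+\sigma_4^2/\sqrt K\}$. Under spectral-norm assumptions, it is governed by $\sigma^2$. We have not shown that the term containing $\ell$ in (2) is necessary, and we prove no lower bound for the convex rate (8). It would also be useful to combine our argument with the weaker gradient similarity assumption of [11, 12].

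## Appendix A. Proofs

**Table 1:** Notation for the proofs.

| Symbol | Meaning |
|---|---|
| $\tau$ | $\eta K$ |
| $\Phi(\mathbf x)$ | $\mathbf x-\eta\nabla f(\mathbf x)$, a $(1-\eta\mu)$-Lipschitz map |
| $g=f+h$ | A $C^2$ objective with $\lVert\nabla^2h\rVert_F\le\delta$ everywhere and $\delta\tau\le1$ |
| $\Psi(\mathbf x)$ | $\mathbf x-\eta\nabla g(\mathbf x)$ |
| $\alpha$ | $1+\eta\delta$, a Lipschitz constant of $\Psi$ with $\alpha^K\le e$ |
| $\mathcal B(u)$ | $Hu+\delta\sqrt u$, concave and nondecreasing |

Fix a starting point $\mathbf x$. For $\mathbf w=(\mathbf w_0,\dots,\mathbf w_{K-1})$, define
$$\mathbf y_0(\mathbf w)=\mathbf x,\qquad\mathbf y_{k+1}(\mathbf w)=\Psi(\mathbf y_k(\mathbf w))-\eta\mathbf w_k.$$
For a square-integrable random vector $X$, define its *Jensen gap*
$$\Gamma(X):=\sup\big\{|\mathbb EF(X)-F(\mathbb EX)|\ :\ F\in C^2(\mathbb R^d),\ \|\nabla^2F\|_F\le1\text{ everywhere}\big\}.$$
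Taylor's theorem gives $\Gamma(X)\le\frac12\mathbb E\|X-\mathbb EX\|^2$.

We begin with six lemmas. The main step is Lemma 8, which bounds the effect of adding uniform noise along random directions. Lemma 9 then reduces arbitrary independent noise to that case.

**Lemma 5** *For $k\le K$,*
$$\|\mathbf y_k(\mathbf w)-\mathbf y_k(\mathbf w')\|\le e\eta\sum_{j<k}\|\mathbf w_j-\mathbf w_j'\|.$$
*If each $\mathbf w_j-\mathbf w'_j$ has mean zero given $\mathbf y_j(\mathbf w)$ and $\mathbf y_j(\mathbf w')$, then also*
$$\mathbb E\|\mathbf y_k(\mathbf w)-\mathbf y_k(\mathbf w')\|^2\le e^2\eta^2\sum_{j<k}\mathbb E\|\mathbf w_j-\mathbf w_j'\|^2.$$

**Proof** In step $j$, the distance is multiplied by at most $\alpha$ and then grows by at most $\eta\|\mathbf w_j-\mathbf w_j'\|$. Under the second hypothesis, the cross term in the squared distance has mean zero. Unroll the recursions and use $\alpha^K\le e$. ■

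**Lemma 6** $\|\mathbb E\nabla g(X)-\nabla g(\mathbb EX)\|\le H\Gamma(X)+2\delta\sqrt{\Gamma(X)}\le2\mathcal B(\Gamma(X))$.

**Proof** Fix a unit vector $\mathbf v$ and $\theta>0$. The function $F(\mathbf z)=(f(\mathbf z+\theta\mathbf v)-f(\mathbf z))/\theta$ has $\|\nabla^2F\|_F\le H$. It converges uniformly to $\langle\nabla f,\mathbf v\rangle$ as $\theta\to0$. Hence $\|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)\|\le H\Gamma(X)$.

For $h$, we use Landau's interpolation argument. Let $\gamma(\theta)=\mathbb Eh(X+\theta\mathbf v)-h(\mathbb EX+\theta\mathbf v)$. Then $|\gamma|\le\delta\Gamma(X)$ on $\mathbb R$, and $\gamma'$ is $2\delta$-Lipschitz. Thus
$$|\gamma'(0)|\le\frac{|\gamma(\theta)-\gamma(-\theta)|}{2\theta}+\delta\theta\le\frac{\delta\Gamma(X)}\theta+\delta\theta.$$
Minimize over $\theta>0$, and note that $\gamma'(0)=\langle\mathbb E\nabla h(X)-\nabla h(\mathbb EX),\mathbf v\rangle$. ■

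**Lemma 7** *Let $G$ be a standard Gaussian vector in $\mathbb R^K$. Let $X$ be a $C^1$ function of $G$ with bounded Jacobian $J(G)$. Then $\Gamma(X)\le\frac12\mathbb E\|JJ^\top\|_F$.*

**Proof** Let $G_\omega=\omega G+\sqrt{1-\omega^2}\,G'$, where $G'$ is an independent copy of $G$. The Gaussian covariance identity (see [1]) states that real-valued Lipschitz $C^1$ functions $A_1,A_2$ satisfy
$$\operatorname{Cov}(A_1(G),A_2(G))=\int_0^1\mathbb E\langle\nabla A_1(G),\nabla A_2(G_\omega)\rangle\,d\omega.$$
We may assume $\mathbb EX=0$. Applying the identity to each coordinate gives
$$\mathbb EF(X)-F(0)=\int_0^1\mathbb E\langle\nabla F(sX),X\rangle\,ds=\int_0^1\!\!\int_0^1s\,\mathbb E\operatorname{tr}\big(\nabla^2F(sX)J(G)J(G_\omega)^\top\big)\,d\omega\,ds.$$
For matrices $J_1,J_2$ of the same shape,
$$\|J_1J_2^\top\|_F^2=\langle J_1^\top J_1,J_2^\top J_2\rangle\le\|J_1J_1^\top\|_F\|J_2J_2^\top\|_F.$$
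Since $G_\omega$ has the law of $G$, the expected trace is at most $\mathbb E\|JJ^\top\|_F$ in absolute value. ■

**Lemma 8** *Let $(\mathbf a_k,\mathbf v_k)$, $0\le k<K$, be independent pairs of integrable random vectors with $\|\mathbb E\mathbf v_k\mathbf v_k^\top\|_F\le\nu'$ and $\mathbb E\|\mathbf v_k\|^4\le\kappa^2$. The two vectors within a pair may be dependent. Let the $U_k$ be uniform on $[-1,1]$, independent of each other and of the pairs. Writing $\mathbf a+U\mathbf v=(\mathbf a_k+U_k\mathbf v_k)_k$, we have*
$$\|\mathbb E\mathbf y_K(\mathbf a+U\mathbf v)-\mathbb E\mathbf y_K(\mathbf a)\|\lesssim\tau\,\mathcal B\big(\eta^2(K\nu'+\sqrt K\kappa)\big).$$

**Proof** Represent $U_k=\operatorname{erf}(G_k/\sqrt2)$ with independent standard Gaussians $G_k$. The derivative $\theta_k=dU_k/dG_k$ lies in $[0,1]$. Put $Y_k=\mathbf y_k(\mathbf a+U\mathbf v)$. Let $J_k$ be its Jacobian with respect to $G$, and let $C_k=J_kJ_k^\top$.

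Since $Y_k$ does not depend on $G_k$, we have $C_0=0$ and
$$C_{k+1}=\tilde C_k+\eta^2\theta_k^2\mathbf v_k\mathbf v_k^\top,\qquad\tilde C_k:=\Psi'(Y_k)\,C_k\,\Psi'(Y_k)^\top\succeq0.$$
Consequently,
$$\|C_{k+1}\|_F^2\le\|\tilde C_k\|_F^2+2\eta^2\mathbf v_k^\top\tilde C_k\mathbf v_k+\eta^4\|\mathbf v_k\|^4.$$
The matrix $\tilde C_k$ depends only on variables with index below $k$, so it is independent of $\mathbf v_k$. Also $\|\tilde C_k\|_F\le\alpha^2\|C_k\|_F$. Therefore $c_k:=(\mathbb E\|C_k\|_F^2)^{1/2}$ satisfies
$$c_{k+1}^2\le\alpha^4c_k^2+2\eta^2\alpha^2\nu'c_k+\eta^4\kappa^2.$$
The numbers $m_k=k\nu'+\sqrt k\kappa$ satisfy $m_k^2+2\nu'm_k+\kappa^2\le m_{k+1}^2$. Induction gives
$$c_k\le\alpha^{2k}\eta^2m_k\le e^2\eta^2m_K.\tag{10}$$

Now condition on all the pairs, and write $\mathbb E_U$ for the remaining expectation. The means $\bar Y_k=\mathbb E_UY_k$ obey
$$\bar Y_{k+1}=\Psi(\bar Y_k)-\eta(\mathbf a_k+\mathbf r_k),\qquad\mathbf r_k=\mathbb E_U\nabla g(Y_k)-\nabla g(\bar Y_k).$$
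Lemmas 6 and 7 give $\|\mathbf r_k\|\le2\mathcal B(\mathbb E_U\|C_k\|_F)$. Lemma 5 gives $\|\bar Y_K-\mathbf y_K(\mathbf a)\|\le e\eta\sum_k\|\mathbf r_k\|$. Take the expectation over the pairs, and use (10) and the concavity of $\mathcal B$. ■

**Lemma 9** *Let $\mathbf w_0,\dots,\mathbf w_{K-1}$ be independent and centered, with $\|\operatorname{Cov}\mathbf w_k\|_F\le\nu$ and $\mathbb E\|\mathbf w_k\|^4\le\sigma_4^4<\infty$. Then*
$$\|\mathbb E\mathbf y_K(\mathbf w)-\mathbf y_K(0)\|\lesssim\tau\,\mathcal B(u),\qquad u:=\eta^2(K\nu+\sqrt K\sigma_4^2).$$

**Proof** We telescope over doubling batch sizes, as in multilevel Monte Carlo [4]. Let $\mathbf w^{(j)}$ be the average of $2^j$ independent copies of $\mathbf w$. By Lemma 5, $\mathbb E\mathbf y_K(\mathbf w^{(j)})\to\mathbf y_K(0)$ as $j\to\infty$.

Fix $j$ and take independent copies $\mathbf w',\mathbf w''$ of $\mathbf w^{(j)}$. Set $\mathbf a=(\mathbf w'+\mathbf w'')/2$ and $\mathbf v=(\mathbf w'-\mathbf w'')/2$. Let the $\epsilon_k$ be independent uniform signs. Then $\mathbf a$ has the law of $\mathbf w^{(j+1)}$, and $\mathbf a+\epsilon\mathbf v$ has the law of $\mathbf w^{(j)}$.

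Each $\mathbf v_k$ is an average of $n=2^{j+1}$ independent centered vectors, each distributed as $\mathbf w_k$ or $-\mathbf w_k$. Expanding its second and fourth moments gives
$$\|\mathbb E\mathbf v_k\mathbf v_k^\top\|_F\le\nu/n,\qquad\mathbb E\|\mathbf v_k\|^4\le3\sigma_4^4/n^2.$$

The sum $\epsilon_k+U_k$ is uniform on $[-2,2]$, so it has the law of $2U_k$. It follows that
$$\mathbb E\mathbf y_K\big((\mathbf a+\epsilon\mathbf v)+U\mathbf v\big)=\mathbb E\mathbf y_K\big(\mathbf a+U(2\mathbf v)\big).$$
Apply Lemma 8 on the left with the pairs $(\mathbf a_k+\epsilon_k\mathbf v_k,\mathbf v_k)$, and on the right with the pairs $(\mathbf a_k,2\mathbf v_k)$. We obtain
$$\|\mathbb E\mathbf y_K(\mathbf w^{(j)})-\mathbb E\mathbf y_K(\mathbf w^{(j+1)})\|\lesssim\tau\mathcal B(2^{-j}u)\le2^{-j/2}\tau\mathcal B(u).$$
Summing over $j\ge0$ proves the claim. ■

**Lemma 10** *Let Assumptions 1–5 hold and $\eta\le1/L$. If one round of Local SGD starts at a fixed point $\mathbf x$ and returns $\mathbf x^+$, then*
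$$\|\mathbb E\mathbf x^+-\Phi^K(\mathbf x)\|\le b:=c\tau\beta,\qquad\mathbb E\|\mathbf x^+-\mathbb E\mathbf x^+\|^2\le V:=c\Big(\frac{\eta\tau\sigma^2}M+\tau^2\beta^2\Big).$$

**Proof** We first choose a reference objective for client $m$. If $\delta_h\tau\le1$, take $(g,\delta,\zeta')=(f_m,\delta_h,0)$. Otherwise take $(g,\delta,\zeta')=(f,0,\bar\zeta)$. In both cases $g$ is as in Table 1, and
$$\|\nabla f_m-\nabla g\|\le\zeta'\le\min\{\bar\zeta,\beta\},\qquad\delta\zeta'=0,\qquad\mathcal B(\eta^2K\sigma_{\rm e}^2)\le\beta.$$

Drop the index $m$, and let $\mathbf x_k$ be the client's iterates before averaging. Define three more sequences starting at $\mathbf x$:
$$\mathbf u_{k+1}=\Psi(\mathbf u_k),\qquad\mathbf y_{k+1}=\Psi(\mathbf y_k)-\eta\mathbf n(\mathbf u_k,\xi_k),\qquad\mathbf z_{k+1}=\Psi(\mathbf z_k)-\eta\mathbf n(\mathbf x_k,\xi_k).$$
With $S=e\eta\sqrt K\sigma$, Lemma 5 gives
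$$\|\mathbf x_k-\mathbf z_k\|\le e\tau\zeta',\qquad\mathbb E\|\mathbf z_k-\mathbf u_k\|^2\le S^2,\qquad\mathbb E\|\mathbf y_k-\mathbf u_k\|^2\le S^2.\tag{11}$$
In particular, $\mathbb E\|\mathbf x_k-\mathbf u_k\|^2\le(S+e\tau\zeta')^2$. The point $\mathbf u_K$ is deterministic and the clients are independent, so the variance bound follows.

For the bias, (11) gives $\|\mathbf x_K-\mathbf z_K\|\le e\tau\beta$. It remains to compare the average of the $\mathbf u_K^m$ with $\Phi^K(\mathbf x)$, and to compare $\mathbb E\mathbf z_K$ with $\mathbf u_K$.

*Deterministic drift.* If $g=f$, then $\mathbf u_K^m=\Phi^K(\mathbf x)$. Otherwise, nonexpansiveness of $\Phi$ gives $\|\mathbf u_k^m-\Phi^k(\mathbf x)\|\le\tau\bar\zeta$. The mean squared distance of the $\mathbf u_k^m$ from their average $\bar{\mathbf u}_k$ is therefore at most $\tau^2\bar\zeta^2$. Put $h_m=f_m-f$. As in [17], we write
$$\begin{aligned}\frac1M\sum_m\nabla f_m(\mathbf u_k^m)-\nabla f(\bar{\mathbf u}_k)={}&\frac1M\sum_m\big[\nabla h_m(\mathbf u_k^m)-\nabla h_m(\bar{\mathbf u}_k)\big]\\&+\frac1M\sum_m\big[\nabla f(\mathbf u_k^m)-\nabla f(\bar{\mathbf u}_k)-\nabla^2f(\bar{\mathbf u}_k)(\mathbf u_k^m-\bar{\mathbf u}_k)\big].\end{aligned}$$
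The norm is at most $\delta_h\tau\bar\zeta+\frac H2\tau^2\bar\zeta^2\le\beta$. Hence $\|\bar{\mathbf u}_K-\Phi^K(\mathbf x)\|\le\tau\beta$.

*Noise drift when $\sigma_{\rm e}=\sigma$.* By (11), $\Gamma(\mathbf z_k)\le S^2/2$. Lemma 6 gives $\|\mathbb E\mathbf z_{k+1}-\Psi(\mathbb E\mathbf z_k)\|\lesssim\eta\beta$. Lemma 5 then gives $\|\mathbb E\mathbf z_K-\mathbf u_K\|\lesssim\tau\beta$.

*Noise drift when $\sigma_{\rm e}<\sigma$.* Here $\sigma_{\rm e}^2=\nu+\sigma_4^2/\sqrt K+\lambda\sigma^2$, with $\lambda=\eta\ell\sqrt K<1$. The vectors $\mathbf n(\mathbf u_k,\xi_k)$ are independent, so Lemma 9 gives $\|\mathbb E\mathbf y_K-\mathbf u_K\|\lesssim\tau\beta$.

Let $\mathbf d_k=\mathbf z_k-\mathbf y_k$. Lemma 5 and Assumption 5 give $(\mathbb E\|\mathbf d_k\|^2)^{1/2}\le e\lambda(S+e\tau\zeta')$. Moreover,
$$\mathbb E\mathbf d_{k+1}=(I-\eta\nabla^2f(\mathbf u_k))\,\mathbb E\mathbf d_k-\eta\,\mathbb E\mathbf r_k,$$
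where $\mathbf r_k=\nabla g(\mathbf z_k)-\nabla g(\mathbf y_k)-\nabla^2f(\mathbf u_k)\mathbf d_k$ satisfies
$$\|\mathbf r_k\|\le\Big(\delta+\frac H2\|\mathbf z_k-\mathbf u_k\|+\frac H2\|\mathbf y_k-\mathbf u_k\|\Big)\|\mathbf d_k\|.$$
Using Cauchy–Schwarz, (11), $\delta\zeta'=0$ and $\lambda<1$, we get
$$\mathbb E\|\mathbf r_k\|\lesssim(\delta+HS)\lambda(S+\tau\zeta')\lesssim\delta\sqrt\lambda S+H\lambda S^2+H\tau^2\bar\zeta^2\lesssim\beta.$$
The last step uses $\lambda S^2\le e^2\eta^2K\sigma_{\rm e}^2$. The matrix $I-\eta\nabla^2f(\mathbf u_k)$ has spectral norm at most one, so $\|\mathbb E\mathbf d_K\|\lesssim\tau\beta$. ■

### A.1. Proof of Theorem 1 and Corollary 2

**Proof** Let $q=(1-\eta\mu)^K$. Then $\|\Phi^K(\mathbf x)-\mathbf x^\star\|\le q\|\mathbf x-\mathbf x^\star\|$. By Lemma 10 and convexity of the square,
$$\mathbb E\|\mathbf x^+-\mathbf x^\star\|^2\le(q\|\mathbf x-\mathbf x^\star\|+b)^2+V\le q\|\mathbf x-\mathbf x^\star\|^2+\frac{b^2}{1-q}+V.$$
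Applying this conditionally in each round yields
$$\mathbb E\|\bar{\mathbf x}_T-\mathbf x^\star\|^2\le q^RB^2+\frac{b^2}{(1-q)^2}+\frac V{1-q}.$$
Since $q\le e^{-\mu\tau}\le1/(1+\mu\tau)$, we have $1/(1-q)\le(1+\mu\tau)/(\mu\tau)$. This proves (4).

For the stated step size, $1+\mu\tau\le2\Lambda$ and $\beta^2/\mu^2\lesssim\Lambda^4(\psi(\delta_h)+\varphi(H))$. Also $\eta\sqrt K\le\Lambda/(\mu R\sqrt K)$. These estimates give (5) and (6). Corollary 2 follows by substituting (6) into (5) with $R=1$ and $\delta_h=\bar\zeta=0$. ■

### A.2. Proof of Theorem 3

**Proof** For $\eta\le1/L$, convexity and smoothness give $f(\Phi(\mathbf x))\le f(\mathbf x)$ and
$$\|\Phi(\mathbf x)-\mathbf z\|^2\le\|\mathbf x-\mathbf z\|^2-2\eta\big(f(\Phi(\mathbf x))-f(\mathbf z)\big)$$
for every $\mathbf z$. Summing over $K$ steps gives
$$\|\Phi^K(\mathbf x)-\mathbf z\|^2\le\|\mathbf x-\mathbf z\|^2-2\tau\big(f(\Phi^K(\mathbf x))-f(\mathbf z)\big).\tag{12}$$

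*The first $R$ rounds.* Put $f^\star=f(\mathbf x^\star)$, $\mathbf p_r=\Phi^K(\bar{\mathbf x}_{(r-1)K})$ and $\Delta_r^2=\mathbb E\|\bar{\mathbf x}_{rK}-\mathbf x^\star\|^2$. Lemma 10 and (12) imply
$$\Delta_r^2\le(\Delta_{r-1}+b)^2+V-2\tau\,\mathbb E[f(\mathbf p_r)-f^\star].$$
By induction, $\Delta_r\le B+rb+\sqrt{rV}$. Summing the recursion then gives
$$\tau\sum_{r=1}^R\mathbb E[f(\mathbf p_r)-f^\star]\lesssim B^2+R^2b^2+RV.$$
Let $\mathbf p'_0=\frac1R\sum_r\mathbf p_r$ and $\mathbf x'_0=\frac1R\sum_r\bar{\mathbf x}_{rK}$. By convexity, $\mathbb Ef(\mathbf p_0')-f^\star$ obeys the bound (7), and $\mathbb E\|\mathbf x_0'-\mathbf p_0'\|^2\le W:=b^2+V$.

*The final phase.* Let $\mathbf x_j'$ be the output of the round with step size $2^{-j}\eta$. Let $\mathbf p_j'$ be the result of $K$ exact gradient steps on $f$ from $\mathbf x'_{j-1}$ with the same step size. The drift $\beta$ is nondecreasing in the step size, so Lemma 10 gives $\mathbb E\|\mathbf x_j'-\mathbf p_j'\|^2\le4^{-j}W$. Applying (12) with $\mathbf z=\mathbf p'_{j-1}$,
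$$\mathbb Ef(\mathbf p_j')\le\mathbb Ef(\mathbf p'_{j-1})+\frac{4^{-(j-1)}W}{2\cdot2^{-j}\tau}.$$
These increments sum to at most $2W/\tau$.

For $j=\lceil\log_4K\rceil$, smoothness gives
$$f(\mathbf x_j')-f^\star\le2\big(f(\mathbf p_j')-f^\star\big)+L\|\mathbf x_j'-\mathbf p_j'\|^2.$$
The last term has mean at most $LW/K\le W/\tau$. Since $W/\tau\lesssim\eta\sigma^2/M+\tau\beta^2$, this proves (7).

*The step size.* If $\ell=0$, then $\sigma_{\rm e}$ does not depend on $\eta$. Take
$$\eta=\min\left\{\frac1L,\ \frac{B\sqrt M}{\sigma\sqrt T},\ \Big(\frac B{\delta_h\sigma_{\rm e}\sqrt KT}\Big)^{\frac12},\ \Big(\frac B{\delta_h\bar\zeta KT}\Big)^{\frac12},\ \Big(\frac B{H\sigma_{\rm e}^2KT}\Big)^{\frac13},\ \Big(\frac B{H\bar\zeta^2K^2T}\Big)^{\frac13}\right\}.$$
Then $\eta T\beta\lesssim B$, and the right side of (7) is at most $cB^2/(\eta T)$. The six choices give the six terms of (8). ■

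### A.3. Proof of Theorem 4

**Proof** Suppose first that $\eta\mu T\le1/4$. Take $f_m=\frac\mu2\|\mathbf x-\mathbf x^\star\|^2$ with no noise and initial distance $B$. The error is $(1-\eta\mu)^{2T}B^2\ge B^2/2$.

From now on $\eta\mu T>1/4$, and all instances start at their minimizer $0$. Set
$$k_0=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac1{6\eta\mu}\Big\rfloor\Big\}\ge1,\qquad\omega_t=\eta(1-2\eta\mu)^{T-1-t}.$$
Then
$$(1-3\eta\mu)^{k_0}\ge\frac12,\qquad\eta k_0\ge\frac1{12\mu R},\qquad\sum_{t<T}\omega_t\ge\frac{1-e^{-1/2}}{2\mu}\ge\frac1{6\mu}.\tag{13}$$

*The noise.* We write $\mathbf x=(s,\mathbf y)\in\mathbb R\times\mathbb R^{d'}$. The noise is additive and acts only on $\mathbf y$. It uses a uniform random sign and a uniform index $I\in[d']$. There are two models, each with an exponent $p$ and a scale $a_*$.

- **Model I.** The noise is $\pm\sigma'\mathbf e_I$. Here $p=2$ and $a_*^2=\eta^2k_0\sigma'^2$.
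- **Model II.** The noise is $\pm\sigma\pi^{-1/2}\mathbf e_I$ with probability $\pi=\max\{1/k_0,\sigma^4/\sigma_4^4\}$, and zero otherwise. We take $d'\ge\max\{\sigma^4/\nu^2,8M^2T^2\}$. Here $p=4$ and
$$a_*^2=\eta^2\sigma^2\sqrt{k_0/\pi}=\eta^2\min\{k_0\sigma^2,\sqrt{k_0}\,\sigma_4^2\}.$$

For part (i), use Model I with $d'=1$ and $\sigma'=\sqrt\nu$ if $\nu\ge\min\{\sigma^2,\sigma_4^2/\sqrt K\}$. Otherwise use Model II. For part (ii), use Model I with $\sigma'=\sigma$ and $d'\ge\sigma^4/\nu^2$.

Assumptions 4 and 5 hold in each case. Since $\sigma_{\rm e}^2\le\nu+\min\{\sigma^2,\sigma_4^2/\sqrt K\}$ and $k_0\le K$, (13) gives $a_*\ge a/17$ in each case.

*The objectives.* Let $Q(\mathbf y)=\|\mathbf y\|_p^p$, and define
$$\chi(\mathbf y)=1-e^{-Q(\mathbf y/a)},\qquad\Theta(s,\mathbf y)=a^2\sin(s/a)\,\chi(\mathbf y).$$
For $p=4$ and any unit vector $\mathbf v$,
$$\|\nabla Q\|\le4Q^{3/4},\qquad\|\nabla^2Q\|_F=12Q^{1/2},\qquad\|\partial_{\mathbf v}\nabla^2Q\|_F\le24Q^{1/4}.$$
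For $p=2$, we have $\|\nabla Q\|=2Q^{1/2}$ and $\nabla^2Q=2I$. Every fixed nonnegative power of $Q$ is bounded after multiplication by $e^{-Q}$. The product rule therefore gives an absolute constant $C_0\ge2$ with
$$\|\nabla\Theta\|\le C_0a,\qquad\|\nabla^2\Theta\|\le C_0,\qquad\|\partial_{\mathbf v}\nabla^2\Theta\|\le C_0/a.$$
The matrix norm is the Frobenius norm in part (i), where $p=4$ or $d'=1$. It is the spectral norm in part (ii). We use two instances.

- **Instance A.** Every client has the objective $\mu\|\mathbf x\|^2+\varepsilon\Theta$ and is noisy. Here $\varepsilon=\min\{\mu,Ha\}/C_0$.
- **Instance B.** Half of the clients have the objective $\mu\|\mathbf x\|^2+\varepsilon\Theta$ and are noisy. The others have $\mu\|\mathbf x\|^2-\varepsilon\Theta$ and no noise. Here $\varepsilon=\min\{\mu,\delta_h\}/C_0$.

All client Hessians lie between $\mu I$ and $3\mu I$. Both instances satisfy Assumptions 1–3 in the relevant norm, with $\mathbf x^\star=0$.

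*The dynamics.* We have $\partial\Theta/\partial y_i=\gamma_iy_i$, where
$$|\gamma_i|\le\sup_{u\ge0}p\,u^{(p-2)/p}e^{-u}\le2.$$
Since $\varepsilon\le\mu/2$, a local step multiplies each $y_i$ by a factor in $[1-3\eta\mu,1-\eta\mu]$ and then adds noise. The first coordinate follows
$$s\leftarrow(1-2\eta\mu)s\mp\eta\varepsilon a\cos(s/a)\chi(\mathbf y),\tag{14}$$
with the upper sign on noisy clients. By induction, $|s|\le\varepsilon a/(2\mu)\le a/4$ on all clients at all times. Thus $\frac12\le\cos(s/a)\le1$.

*Noisy clients.* We claim that there is an absolute constant $c_0>0$ such that every noisy client satisfies
$$\mathbb E\chi(\mathbf y_t^m)\ge c_0\qquad\text{whenever }t\bmod K\ge k_0.\tag{15}$$
No averaging occurs in the $k_0$ steps leading to such a time. Since $a_*\ge a/17$, it suffices to show that $\|\mathbf y_t^m\|_p\gtrsim a_*$ with constant probability.

In Model I, condition on the state at time $t-k_0$. Let $Y_j=\|\mathbf y^m_{t-k_0+j}\|^2$ and $v=\eta^2\sigma'^2$. One step gives
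$$(1-3\eta\mu)^2\,\mathbb EY_j+v\le\mathbb EY_{j+1}\le\mathbb EY_j+v,\qquad\mathbb EY_{j+1}^2\le\mathbb EY_j^2+6v\,\mathbb EY_j+v^2.$$
As $k_0v=a_*^2$, it follows that $\mathbb EY_{k_0}\ge(Y_0+a_*^2)/4$ and $\mathbb EY_{k_0}^2\le3(Y_0+a_*^2)^2$. The Paley–Zygmund inequality gives $Y_{k_0}\ge a_*^2/8$ with probability at least $1/192$.

In Model II, the number of nonzero noise vectors in these steps is binomial with mean $k_0\pi\ge1$. By Paley–Zygmund, it is at least $k_0\pi/2$ with probability at least $1/8$. With probability at least $15/16$, all indices $I$ drawn in the entire run are distinct. On this event each coordinate is zero until it is hit, and it is never hit again. By (13), each of these nonzero noise vectors leaves a coordinate of magnitude at least $\eta\sigma\pi^{-1/2}/2$ at time $t$. Hence $\|\mathbf y_t^m\|_4^4\ge a_*^4/32$ with probability at least $1/16$. This proves (15).

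*Noiseless clients.* These occur only in Instance B. Let $q=(1-\eta\mu)^K$, and consider a round starting at $(s,\mathbf y)$. Couple each client with a copy that starts at $(s,0)$ and sees the same noise. The $\mathbf y$-part of the copy has mean zero, because $\Theta$ is even in $\mathbf y$ and the noise is symmetric. Each local step is a $(1-\eta\mu)$-contraction. The averaged output therefore satisfies $\|\mathbb E\mathbf y^+\|\le q\|\mathbf y\|$.

Comparison with the noise-free path bounds the variance of each client's output by
$$\eta^2\sigma^2\sum_{j<K}(1-\eta\mu)^{2j}\le(1-q^2)\frac{\eta\sigma^2}\mu.$$
Thus $\mathbb E\|\mathbf y^+\|^2\le q^2\|\mathbf y\|^2+(1-q^2)\eta\sigma^2/(\mu M)$. By induction, $\mathbb E\|\bar{\mathbf y}_{rK}\|^2\le\eta\sigma^2/(\mu M)$ for all $r$.

On a noiseless client, $\|\mathbf y\|$ does not increase within a round. Since $\chi(\mathbf y)\le\|\mathbf y\|^2/a^2$, such a client satisfies
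$$\mathbb E\chi(\mathbf y_t^m)\le\frac{\eta\sigma^2}{\mu Ma^2}.\tag{16}$$

If the right side of (16) exceeds $c_0/8$, we replace Instance B by $f_m=\frac\mu2\|\mathbf y\|^2$, with noise $\pm\sigma\mathbf e_I$ on all clients and $d'\ge\sigma^4/\nu^2$. By (13), the error of this instance is
$$\frac{\eta^2\sigma^2}M\sum_{t<T}(1-\eta\mu)^{2t}\ge\frac{\eta\sigma^2}{6\mu M}\ge\frac{c_0a^2}{48},$$
which already proves (9). We may therefore assume that the right side of (16) is at most $c_0/8$.

*The accumulated bias.* Average (14) over the clients. By (15) and (16), both instances satisfy
$$-\mathbb E\bar s_T\ge\varepsilon a\sum_{t<T}\omega_t\Big(\frac{c_0}4\,\mathbf 1\{t\bmod K\ge k_0\}-\frac{c_0}{16}\Big).$$
The weights $\omega_t$ are increasing and $k_0\le K/2$. The times with $t\bmod K\ge k_0$ thus carry at least half of the total weight. By (13), $|\mathbb E\bar s_T|\ge c_0\varepsilon a/(96\mu)$.

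The mean squared error is at least $(\mathbb E\bar s_T)^2$. Instance A therefore has error at least $c\min\{a^2,H^2a^4/\mu^2\}$, and Instance B has error at least $c\min\{a^2,\delta_h^2a^2/\mu^2\}$. Choosing the instance with the larger bound and substituting the value of $a$ proves both parts. ■
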